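# On Learning Energy-Based Models with Shallow ReLU Networks in Polynomial Time at Any Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Energy-based models (EBMs) with shallow neural network energies can be learned from few samples, but the known estimators come with no running time guarantee. They must search over hidden features, and maximum likelihood must also sample from the model. We give a polynomial-time algorithm for planted ReLU energies in $\mathbb R^d$. The neurons may outnumber the dimension by any constant factor, and their weights may have either sign and any constant size. We assume that the neurons are separated, form a bounded frame, and have preactivations with exponential tails. The tail condition holds at every constant temperature when the interactions are local. From $\mathrm{poly}(d/\varepsilon)$ unlabeled samples, the algorithm recovers every parameter to accuracy $\varepsilon$ and returns a model at KL divergence at most $\varepsilon$. It needs no mixing, isoperimetry or log-concavity, and it succeeds on a class of models from which sampling is NP-hard.

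## 1 Introduction

A basic task in generative modeling is to fit a density $e^{-f}/Z$ to samples. When the energy $f$ is a network with one hidden layer, the model is a product of experts (Hinton, 2002). This family includes energy-based overcomplete ICA (Teh et al., 2003) and fields of experts (Roth and Black, 2009), and fitting it means discovering the hidden filters.

Domingo-Enrich et al. (2021a) studied such models with ReLU neurons. They proved that feature-learning energies adapt statistically to hidden low-dimensional structure, and they observed that *planted neuron distributions* can be learned in small experiments. They left the quantitative computational question open. It has two sources of difficulty. The search for neurons is non-convex, and the Gibbs measure may be so multimodal that no Markov chain mixes.

For Markov random fields, the second difficulty is known not to obstruct learning. Models with bounded local interactions are learnable in polynomial time at any constant temperature (Bresler, 2015; Vuffray et al., 2016; Klivans and Meka, 2017). Those algorithms are told the coordinates on which the potentials act. In a neural EBM the coordinates are the unknowns, and there may be more of them than dimensions.

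In this paper we show that the coordinates can be learned as well. Our contributions are the following:

- We give a polynomial-time algorithm that recovers a planted ReLU energy with up to any constant multiple of $d$ neurons, with a guarantee in KL divergence (Theorem 1).
- We show that the algorithm applies to all separated local models at every constant temperature (Corollary 2), although sampling from these models is NP-hard (Proposition 3).

The proof exploits the kink that each neuron leaves in the density. The estimates it needs follow from integration by parts and survive phase transitions.

## 2 Related work

Domingo-Enrich et al. (2021a,b) analyze shallow EBMs through generalization bounds, duality and mean-field dynamics, without polynomial running times. Score matching (Hyvärinen, 2005) avoids sampling. Its statistical efficiency is tied to isoperimetry (Koehler et al., 2023), and it has guarantees for exponential families with known sufficient statistics (Pabbaraju et al., 2023; Smedira et al., 2026).

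Arora et al. (2012) raised the problem of provably learning hidden units in restricted Boltzmann machines. Later algorithms treat binary machines with sparse or $\ell_1$-bounded weights in the observed coordinates (Bresler et al., 2019; Goel et al., 2020). Algorithms for overcomplete ICA (e.g., Podosinnikova et al., 2019) require a linear image of independent sources, which an overcomplete EBM generally is not. We know of no earlier polynomial-time recovery guarantee for overcomplete ReLU EBMs, even log-concave ones.

In supervised learning, shallow networks can be learned from labels under a known input law (Janzamin et al., 2015; Diakonikolas et al., 2026; Zheng, 2026) or from queries (Chen et al., 2021; Fornasier et al., 2022). These works read neurons from moments, derivative tensors or kinks. Here no value of the network is ever observed, and the input law is the unknown.

We borrow several ideas. The clipping and Gaussian contraction of a tensor follow Ma et al. (2016) and Schramm and Steurer (2017). The profile $\Phi$ below comes from the equivalent kernel of a smoothing spline (Silverman, 1984). The refinement step is a form of projection pursuit (Friedman and Tukey, 1974), with shrinking bands as in Awasthi et al. (2017).

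## 3 Setting

**Notation.** We write $|\cdot|$ for Euclidean and Frobenius norms. $\mathbb E$ and $\|\cdot\|$ denote the expectation and $L^2$ norm under the target $\nu$, and $\hat{\mathbb E}$ is the expectation under the empirical measure $\nu_n$ of $n$ independent samples. We set $\sigma(t)=\max\{t,0\}$, with $\sigma'(0)=1/2$, and $K(z)=e^{-z^2/2}$. Running times count arithmetic operations, with linear algebra and convex programs solved to inverse-polynomial accuracy.

### 3.1 Planted neuron distributions

For $d\ge2$, the target $\nu=\nu_f$ has density $p=e^{-f}/Z$ on $\mathbb R^d$, where

$$
f(x)=\tfrac12\langle x,Ax\rangle+\langle \eta,x\rangle+\sum_{j=1}^J a_j\,\sigma(t_j(x)),\qquad t_j(x)=\langle\theta_j,x\rangle+b_j,\quad |\theta_j|=1. \tag{1}
$$

The matrix $A$ is symmetric. All parameters, including $J$, are unknown. The case $A=I$ is the Gaussian counterpart of the spherical teacher models of Domingo-Enrich et al. (2021a).

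Since $\sigma(-t)=\sigma(t)-t$, *flipping* $t_j$ to $-t_j$ can be compensated by changing $\eta$. Neurons are therefore identifiable only up to flips. For the same reason, (1) covers absolute-value and leaky ReLU activations.

### 3.2 The Stein identity with kinks

Let $S_v=\partial_vf$ and $H_j=\{t_j=0\}$. Let $\mu_j$ be the measure on $H_j$ with density $p$ with respect to surface measure. Its mass $\mu_j(1)$ is the density of $t_j$ at zero.

Suppose that the $H_j$ are distinct and that $\nu$ has all moments. Let $g$ be smooth up to the boundary on each cell cut out by the hyperplanes, with $g$ and $\nabla g$ of polynomial growth. Write $[g]_i$ for its jump across $H_i$ in the direction $\theta_i$. Then

$$
\mathbb E[gS_v]=\mathbb E[\partial_vg]+\sum_i\langle\theta_i,v\rangle\,\mu_i([g]_i),\qquad\text{and}\qquad [S_v]_i=a_i\langle\theta_i,v\rangle. \tag{2}
$$

For compactly supported $g$ this is the divergence theorem on each cell. Applying it to cutoffs of $1_{t_i>0}(1+|x|^2)^k$ shows that $\mu_i$ has all moments. The general case then follows by dominated convergence.

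## 4 Computational guarantees for shallow ReLU EBMs

All proofs are in Appendix A.

**Assumption 1.** For a constant $\Lambda\ge2$:

1. $\|A\|_{\rm op}\le\Lambda$, $\ \sum_j\theta_j\theta_j^\top\preceq\Lambda I$, and $1/\Lambda\le|a_j|\le\Lambda$ for all $j$;
2. $|\langle\theta_i,\theta_j\rangle|\le1-1/\Lambda$ for $i\ne j$;
3. $\mathbb E\exp(|t_j|/\Lambda)\le2$ for all $j$, and $\mathbb E\exp(|x|/d^\Lambda)\le2$.

The first condition allows up to $\Lambda d$ neurons. Apart from a crude bound on $|x|$, the third concerns only the one-dimensional law of each preactivation. It permits long-range order and exponentially many modes.

**Theorem 1.** *For every $\Lambda$ there are a constant $C_\Lambda$ and a randomized algorithm with the following property. Let $\nu$ satisfy Assumption 1 and let $\varepsilon\in(0,1/2)$. The algorithm uses at most $(d/\varepsilon)^{C_\Lambda}$ samples and operations. With probability at least $1-\varepsilon$, it returns an energy $\hat f$ of the form (1) with exactly $J$ neurons such that*

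$$D_{\rm KL}(\nu\,\|\,\nu_{\hat f})\le\varepsilon,$$

*and, up to permuting and flipping neurons, every parameter of $\hat f$ is within $\varepsilon$ of the corresponding parameter of $f$.*

The bound is on the total divergence, not the divergence per coordinate. The exponent $C_\Lambda$ does not depend on $\varepsilon$.

The next assumption involves the parameters alone. It is the analogue of bounded $\ell_1$ width for Markov random fields. It allows, for instance, all translates of a fixed bank of compactly supported filters with pairwise non-parallel translates, observed after an unknown rotation.

**Assumption 2.** For a constant $\lambda\ge2$, we have $A=I$, $|\eta|\le d^\lambda$, and, for all $j$,

$$\sum_i|\langle\theta_i,\theta_j\rangle|\le\lambda,\qquad \max_{i\ne j}|\langle\theta_i,\theta_j\rangle|\le1-\tfrac1\lambda,\qquad \tfrac1\lambda\le|a_j|\le\lambda,\qquad |b_j|,\ |\langle\eta,\theta_j\rangle|\le\lambda .$$

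**Corollary 2.** *The conclusion of Theorem 1 holds, with an exponent depending only on $\lambda$, in each of the following cases:*

*(i) Assumption 2 holds.*

*(ii) $f$ is convex, parts 1 and 2 of Assumption 1 hold with constant $\lambda$, $\mathbb Et_j^2\le\lambda$ for all $j$, and $\mathbb E|x|^2\le d^\lambda$.*

The size of the weights acts as an inverse temperature, and it may be any constant. Case (ii) includes dense frames. For example, it covers with high probability the energy $|x|^2/2+\beta\sum_{j\le\alpha d}|\langle\theta_j,x\rangle|$ with independent uniform $\theta_j$, for any fixed $\alpha,\beta>0$.

In case (i), learning is easier than sampling.

**Proposition 3.** *There is a constant $\lambda$ for which the following holds unless $\mathrm{NP}=\mathrm{RP}$. No randomized polynomial-time algorithm, given the parameters of a model satisfying Assumption 2, samples the activation pattern $(\operatorname{sign}t_j(x))_{j\le J}$, $x\sim\nu$, to within total variation $1/2$.*

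**Proof sketch of Theorem 1.** Suppose that $m$ neurons are still missing. We fit the residual score by polynomials of constant degree, with a Sobolev penalty at a small constant scale $\tau$. However strongly the neurons interact, this fit acts on each of them almost as a one-dimensional convolution. A derivative of the fit is thus a sum of $m$ rank-one tensors, up to a squared error $O(\tau m)$. This locates at least one missing hyperplane to constant accuracy.

We then maximize the sharpness of the kink in a one-dimensional marginal while repeatedly halving the scale $s$. Everything except the targeted kink perturbs the objective by $O(s^{1/4})$, which is summable over scales. The neuron is therefore found to inverse-polynomial accuracy without knowledge of the others. We certify it, subtract it, and repeat.

## 5 Algorithms

Let $r\ge3$ be the least integer with $\Lambda(1-1/\Lambda)^{r-3}\le1/2$, and let $\rho=1/(4\sqrt\Lambda)$. The proofs fix constants $C_1,C_2,c_1$, then a small $\tau$, and then a degree $\ell\ge r$, all depending only on $\Lambda$. The initial scale is $s_0=\tau^{1/8}$. The final scale $s_*=2^{-k}s_0$ is a sufficiently small inverse polynomial in $d/\varepsilon$.

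For a unit vector $v$, define the convex set of affine functions

$$\mathcal D_v=\{t=\langle w,\cdot\rangle+b:\ \langle w,v\rangle=1,\ |w-v|\le\rho,\ \hat{\mathbb E}t^2\le5\Lambda^2\}.$$

Define the *kink index* $I_s(t)=s^{-2}\,\mathbb EK''(t/s)$, and let $\hat I_s$ be its empirical version.

### 5.1 Proposing a neuron

**Step 1 (score matching).** Let $\hat F=\sum_i\hat a_i1_{\hat t_i>0}\hat\theta_i$ be the gradient of the network found so far. Among vector fields $P:\mathbb R^d\to\mathbb R^d$ with polynomial entries of degree at most $\ell$, let $\hat P$ minimize

$$\hat{\mathbb E}\big[\,|P|^2-2\operatorname{div}P+2\langle P,\hat F\rangle+\tau^{2r}|\nabla^rP|^2\,\big]. \tag{3}$$

**Step 2 (clipping).** Regard $\hat T=\tau^{r-1/2}\nabla^r\hat P$, evaluated on the samples, as a tensor in $X\otimes Y\otimes Z$, where

$$X=L^2(\nu_n;\mathbb R^d),\qquad Y=\mathbb R^d,\qquad Z=(\mathbb R^d)^{\otimes(r-1)}.$$

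Truncate at $C_1$ the singular values of its $X|YZ$ flattening, and then those of its $Y|XZ$ flattening. Call the result $T'$.

**Step 3 (random contraction).** Draw a standard Gaussian $\xi\in Z$. Let $(U,v)\in X\times Y$ be top unit singular vectors of the matrix $T'(\xi)$. Set $\omega(x)=\min\{|U(x)|^2,C_2/\tau\}$, and let $t^{(0)}$ minimize $\hat{\mathbb E}[\omega|t|]$ over $\mathcal D_v$. Discard the trial if $\mathcal D_v$ is empty.

### 5.2 Refining and certifying a neuron

**Step 4 (shrinking scales).** For each sign $\varsigma=\pm1$, start from $t^{(0)}$. For $s=s_0,s_0/2,\dots,s_*$ in turn, increase $\varsigma\hat I_s$ over $\mathcal D_v$ by Frank–Wolfe steps, until its directional derivatives satisfy

$$\varsigma\, D\hat I_s(t)[t'-t]\le s\qquad\text{for all }t'\in\mathcal D_v. \tag{4}$$

**Step 5 (test).** Accept the final $t$ if $|\hat I_{s_*}(t)|\ge c_1$. In that case set $h=s_*^{1/4}$ and

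$$\hat t=\frac{t}{|\nabla t|},\qquad\hat\theta=\nabla\hat t,\qquad\hat a=-\frac{\sqrt{2\pi}\,h\,\hat I_h(\hat t)}{\hat{\mathbb E}K(\hat t/h)}.$$

Store this neuron unless $\pm\hat\theta$ is within $\rho$ of a stored direction.

### 5.3 The full procedure

Start with no neurons and perform $\lfloor\Lambda d\rfloor$ rounds. Each round runs Steps 1–2 once, followed by polynomially many independent trials of Steps 3–5. Finally, run Step 1 again. Read $\hat\eta$ from the constant part of $\hat P$ and $\hat A$ from its symmetrized linear part. Add to $\hat A$ the small multiple of $I$ specified in Section A.6.

## 6 Conclusions and discussion

Separated shallow ReLU energies with linearly many neurons can be learned in polynomial time, including at temperatures where their Gibbs measures cannot be sampled efficiently. For these models, feature learning has a computational guarantee to accompany the statistical ones.

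The result has limits. The exponent $C_\Lambda$ is large and grows with $\Lambda$, so the algorithm is not proposed for practical use. We do not know whether the running time can be made polynomial in the inverse separation or the inverse of the smallest weight. The proof is for $\mathbb R^d$ with a quadratic term and does not cover the sphere. Whether gradient training of an overparametrized network achieves a comparable guarantee remains open.

## Appendix A. Proofs of Section 4

Assumption 1 is in force in Sections A.1–A.6. Constants $C,c>0$ and $O(\cdot)$ depend only on $\Lambda$, and **never on $\tau$ or $\ell$**. The notation $\mathrm{poly}$ may depend on $\Lambda$, $\tau$ and $\ell$.

Part 3 of the assumption bounds $|b_j|$, and every fixed moment of $|x|$, by $\mathrm{poly}(d)$. For unit vectors $v,v'$ and elements $B_j$ of any Hilbert space, the frame bound gives

$$\sum_j|\langle\theta_j,v\rangle\langle\theta_j,v'\rangle|\le\Lambda,\qquad\Big|\sum_j\theta_j\otimes B_j\Big|^2\le\Lambda\sum_j|B_j|^2. \tag{5}$$

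### A.1 Estimates that hold at any temperature

For an affine function $t$, let $\gamma_i(t)$ be the norm of the component of $\nabla t$ orthogonal to $\theta_i$.

**Lemma 1.** *For every unit vector $v$ and every $i$:*

*(a) $\mathbb E|S_v|^k+\mu_i(|S_v|^k)\le C_k$ for each integer $k\ge0$.*

*(b) $\|gS_v\|^2+\mu_i(g^2)\le C\big(\|g\|^2+\sup_{|e|=1}\|\partial_eg\|^2\big)$ for every polynomial $g$.*

*(c) $\langle v,x\rangle$ has density at most $C$. Also $\mu_i(K(t/s))\le Cs/\gamma_i(t)$ for every affine $t$ and $s>0$.*

*(d) For measurable $\varphi:H_i\to[0,1]$, the function $q_\varphi(h)=\int_{H_i}\varphi(y)p(y+h\theta_i)\,dy$ satisfies $|q_\varphi(h)-\mu_i(\varphi)|\le C\sqrt{|h|}$.*

*(e) $\mu_i(1)\ge c$.*

*Proof.* (a) Define the finite quantities

$$m_k=\sup_v\mathbb E(1+|S_v|)^k,\qquad M_k=\sup_{v,i}\mu_i\big((1+|S_v|)^k\big),\qquad M_{-1}=0.$$

On a hyperplane, the one-sided values of $S_v$ differ from $S_v$ by at most $\Lambda$.

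Apply (2) in the direction $\theta_i$ to $g=1_{t_i>0}(1+S_v^2)^{k/2}$. The jump on $H_i$ is at least $c_k(1+|S_v|)^k$. On $H_l$ with $l\neq i$, the jump is at most $C_k|\langle\theta_l,v\rangle|(1+|S_v|)^{k-1}$ in absolute value, and it vanishes if $k=0$. Inside the cells, $|\partial_{\theta_i}S_v|\le\Lambda$. Hölder's inequality and (5) give $M_k\le C_k(m_{k+1}+M_{k-1})$. By induction, $M_k\le C_km_{k+1}$.

For even $k\ge2$, apply (2) in the direction $v$ to $g=S_v^{k-1}$. This gives

$$m_k\le C_k(m_{k-2}+M_{k-2})\le C_km_{k-1}\le C_km_k^{1-1/k}.$$

Hence $m_k\le C_k$, and the bound on $M_k$ follows.

(b) Put $n_0=\|g\|$, $n_1=\sup_e\|\partial_eg\|$, $W=\sup_v\|gS_v\|$ and $M=\max_i\mu_i(g^2)$. Applying (2) to $1_{t_i>0}g^2$ and to $g^2S_v$ gives

$$M\le n_0W+2n_0n_1,\qquad W^2\le2n_1W+\Lambda n_0^2+\Lambda^2M.$$

Substituting the first inequality into the second yields $W\le C(n_0+n_1)$. The first inequality then bounds $M$.

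(c) For smooth bounded $\psi$ with bounded derivative, (2) gives $\mathbb E\psi'(\langle v,x\rangle)\le\sup|\psi|\cdot\mathbb E|S_v|$. This bounds the density.

For a unit vector $e\perp\theta_i$, integration by parts within $H_i$ gives

$$\mu_i(\partial_eg)=\mu_i(gS_e) \tag{6}$$

for smooth $g$ with $g$ and $\nabla g$ of polynomial growth. Choose $e$ with $\partial_et=\gamma_i(t)$, take $g=\int_0^{t/s}K$, and use (a).

(d) Integrating $\partial_{\theta_i}p=-pS_{\theta_i}$ along lines bounds the difference by $\mathbb E[|S_{\theta_i}|1_{|t_i|\le|h|}]$. Now apply Cauchy–Schwarz, (a) and (c).

(e) Let $R=2\Lambda$ and $B=\{|t_i|\le R\}$, so that $\nu(B)\ge1/2$. We have $|\sigma(t+h)-\sigma(t)-h\sigma'(t)|\le|h|1_{|t|\le|h|}$. Hence, on $B$, the difference $\Delta=f(x-t_i(x)\theta_i)-f(x)$ satisfies

$$\Delta\le R|S_{\theta_i}|+\Lambda R^2+\Lambda R\sum_l|\langle\theta_l,\theta_i\rangle|\,1_{|t_l|\le R|\langle\theta_l,\theta_i\rangle|}.$$

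By (a), (c) and (5), the right side has expectation at most $C$. Fubini's theorem and Jensen's inequality give $2R\,\mu_i(1)=\mathbb E[1_Be^{-\Delta}]\ge c$. ∎

For $\tau\le1$, define the inner product $\langle g,h\rangle_\tau=\mathbb E[gh]+\tau^{2r}\mathbb E\langle\nabla^rg,\nabla^rh\rangle$, with norm $\|\cdot\|_\tau$.

**Lemma 2.** *For every polynomial $g$, unit vector $v$ and $k\le r$, we have $\tau^k\|\partial_v^kg\|\le C\|g\|_\tau$. If $\deg g\le\ell$, the coefficients of $g$ are at most $\mathrm{poly}(d)\|g\|$.*

*Proof.* Let $n_k$ be the supremum of $\|\partial_{v_1}\cdots\partial_{v_k}g\|$ over unit vectors. If $h$ is such a derivative of order $k-1$, then (2) gives

$$\|\partial_vh\|^2=\mathbb E[h\,\partial_vh\,S_v]-\mathbb E[h\,\partial_v^2h].$$

Lemma 1(b), applied to $\partial_vh$, yields $n_k^2\le Cn_{k-1}(n_k+n_{k+1})$.

Set $y_k=\tau^kn_k$ and $\bar y=\max_{k\le r}y_k$. Then $y_k^2\le Cy_{k-1}\bar y$ for $1\le k<r$. If the maximum is attained at some $k<r$, iterating downward gives $y_0\ge c\bar y$. In every case, $\bar y\le C(y_0+y_r)\le C\|g\|_\tau$.

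Repeat the argument with $\tau=1$ and with $\ell+1$ in place of $r$. Since $n_{\ell+1}=0$, we get $n_k\le C_\ell\|g\|$ for all $k$. Finally, take expectations in Taylor's formula $\partial^\alpha g(0)=\sum_\beta\partial^{\alpha+\beta}g(x)(-x)^\beta/\beta!$ and apply Cauchy–Schwarz. ∎

### A.2 Score matching smooths each neuron separately

For $g\in L^2(\nu)$, let $\mathcal Gg$ be the polynomial of degree at most $\ell$ such that $\langle\mathcal Gg,h\rangle_\tau=\mathbb E[gh]$ for all polynomials $h$ of degree at most $\ell$. The map $\mathcal G$ is linear, fixes affine functions, and satisfies $\|\mathcal Gg\|_\tau\le\|g\|$. Since $\mathbb E\operatorname{div}P=\mathbb E\langle P,\nabla f\rangle$, the population minimizer of (3) is $\mathcal G(\nabla f-\hat F)$, taken coordinatewise.

Let $\Phi'$ be the function with Fourier transform $1/(1+y^{2r})$, and let $\Phi$ be its primitive vanishing at $-\infty$. By partial fractions, $\Phi$ is bounded, of class $C^{2r-1}$, and smooth on each closed half-line. Its derivatives decay exponentially, and

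$$\Phi+(-1)^r\Phi^{(2r)}=1_{(0,\infty)}\quad\text{away from }0.$$

**Lemma 3.** *For each $\tau\le1$ there is $\ell=\ell(\tau,\Lambda)$ such that $\|\mathcal G1_{t_j>0}-\Phi(t_j/\tau)\|_\tau\le C\tau$ for all $j$.*

*Proof.* Write $\Phi_j=\Phi(t_j/\tau)$. For a polynomial $h$, set

$$e_k=\tau^k\,\mathbb E\big[\Phi^{(2r-k)}(t_j/\tau)\,\partial_{\theta_j}^kh\big],\qquad0\le k\le r.$$

For $k\ge1$ the function $\Phi^{(2r-k)}$ is continuous, so (2) applies with no surface terms and gives

$$e_k+e_{k-1}=\tau^k\,\mathbb E\big[\Phi^{(2r-k)}(t_j/\tau)\,\partial_{\theta_j}^{k-1}h\;S_{\theta_j}\big]=O(\tau\|h\|_\tau).$$

The last bound uses Lemmas 1(a) and 2. Therefore $e_r=(-1)^re_0+O(\tau\|h\|_\tau)$, and

$$\langle\Phi_j,h\rangle_\tau=\mathbb E[\Phi_jh]+e_r=\mathbb E[1_{t_j>0}h]+O(\tau\|h\|_\tau).$$

Thus $\mathcal G1_{t_j>0}$ is within $C\tau$ of the $\langle\cdot,\cdot\rangle_\tau$-projection of $\Phi_j$ onto polynomials of degree at most $\ell$.

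It remains to approximate $\Phi_j$ by a polynomial. For $\kappa>0$, the functions $q(t)e^{-\kappa|t|}$ with $q$ a polynomial are dense in $C_0(\mathbb R)$. Indeed, suppose a finite measure $\pi$ annihilates them. Then the Fourier transform of $e^{-\kappa|t|}\pi$ is analytic in a strip and has all derivatives zero at the origin, so $\pi=0$.

Take $\kappa=1/(2\Lambda)$, approximate the $r$-th derivative of $\Phi(\cdot/\tau)$, and integrate $r$ times from $0$. This produces a polynomial $q$, depending only on $\tau$ and $\Lambda$, such that $q-\Phi(\cdot/\tau)$ and its $r$-th derivative are bounded by $\tau e^{\kappa|t|}$. The tail assumption gives $\|q(t_j)-\Phi_j\|_\tau\le2\tau$. Choose $\ell\ge\max\{r,\deg q\}$. ∎

Define $\psi_j=a_j\tau^{-1/2}\Phi^{(r)}(t_j/\tau)$, and let $\bar x$ denote the projection of $x$ onto $H_j$. For $\varphi:H_j\to[0,1]$, Lemma 1(d) gives

$$\mathbb E[\psi_j^2\varphi(\bar x)]=a_j^2\int\Phi^{(r)}(z)^2q_\varphi(\tau z)\,dz=a_j^2\,\mu_j(\varphi)\int(\Phi^{(r)})^2+O(\sqrt\tau). \tag{7}$$

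For small $\tau$, this and Lemma 1(a,c,e) imply

$$c\le\mathbb E\psi_j^2\le C,\qquad\mathbb E[\psi_j^2|t_j|]\le C\tau,\qquad\sup\psi_j^2\le C/\tau. \tag{8}$$

### A.3 Sampling errors

Consider the following fixed list of $\mathrm{poly}(d)$ functions $g$:

- the monomials of degree at most $2\ell$, and their products with each $\psi_j$;
- the functions $\psi_i\psi_j$ and $\psi_j^2|t_j|$.

Each satisfies $\|g\|\le\mathrm{poly}(d)$. The maximal inequality for VC classes (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1) gives

$$\mathbb E\sup_H\big|(\hat{\mathbb E}-\mathbb E)[g1_H]\big|\le C\|g\|\sqrt{d/n},$$

where $H$ ranges over halfspaces and $\mathbb R^d$. Take $\delta=s_*^4/\mathrm{poly}(d)$ and $n=\mathrm{poly}(d/(\varepsilon\delta))$. By Markov's inequality and a union bound, all these suprema are at most $\delta$ with probability at least $1-\varepsilon/2$. **We work on this event from now on.**

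Since $K^{(k)}(t/s)=\int K^{(k+1)}(z)1_{t>sz}\,dz$, we may replace $1_H$ by $K^{(k)}(t/s)$ for $k\le3$, losing a constant factor. This holds uniformly over affine $t$ and $s>0$. It has three consequences.

- For $s\ge s_*$ and $t,t'\in\mathcal D_v$, the errors in $\hat I_s(t)$ and $D\hat I_s(t)[t'-t]$ are at most $s$, and $\mathbb Et^2\le C$. Here we use that elements of $\mathcal D_v$ have coefficients of size $\mathrm{poly}(d)$.
- By Lemma 2, the population version of (3) has Hessian at least $I/\mathrm{poly}(d)$ in the monomial basis. So the coefficients of $\hat P$ have size $\mathrm{poly}(d)$ and are within $\mathrm{poly}(d)\delta$ of those of $\mathcal G(\nabla f-\hat F)$.
- The bounds (8), and the bound $\mathbb Et_j^6\le C$, also hold for $\hat{\mathbb E}$.

By uniformity, these statements apply to the data-dependent $v$, $t$ and $\hat F$ of the algorithm.

### A.4 Finding one missing neuron

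Call the stored list *accurate* if its entries match distinct true neurons, after flips, with parameter errors at most $\mathrm{poly}(d)s_*^{1/8}$. The polynomial is the one provided by Lemma 6 below, which does not depend on the list.

Let $\mathcal M$ be the set of missing neurons. By Lemma 1(c), for every $h>0$,

$$\nu(1_{\hat t_i>0}\ne1_{t_i>0})\le Ch+\mathbb E|\hat t_i-t_i|/h.$$

Optimizing in $h$, we find for an accurate list that

$$\nabla f-\hat F=Ax+\eta+\sum_{j\in\mathcal M}a_j1_{t_j>0}\theta_j+E,\qquad\|E\|\le\mathrm{poly}(d)s_*^{1/32}. \tag{9}$$

**Lemma 4.** *There is $c_0=c_0(\Lambda)>0$ such that the following holds for all sufficiently small $\tau$. Suppose the stored list is accurate and $\mathcal M\ne\emptyset$. Then, with probability at least $c(nd)^{-1/\tau}$, Step 3 returns $v$ and $t^{(0)}$ such that, for some $j\in\mathcal M$ and after a possible flip,*

$$|v-\theta_j|\le\rho/4,\qquad\mu_j\big(K(t^{(0)}/s_0)\big)\ge c_0.$$

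*Proof.* **The tensor.** Let $m=|\mathcal M|$ and $z_j=\theta_j^{\otimes(r-1)}$, and set

$$T=\sum_{j\in\mathcal M}(\psi_j\theta_j)\otimes\theta_j\otimes z_j\in X\otimes Y\otimes Z.$$

Apply $\tau^{r-1/2}\nabla^r\mathcal G$ to (9). The affine part vanishes. For sufficiently small $s_*$, Lemma 3, (5) and Section A.3 give

$$|\hat T-T|^2\le C\tau m.$$

Each flattening of $T$ used in Step 2 is a product $B_1B_2^\top$, where the $j$-th column of each factor is $\theta_j$ tensored with a vector of bounded norm. By (5), both flattenings have operator norm at most a constant, which we take as $C_1$.

Each truncation is the projection onto a convex set containing $T$, so $|T'-T|^2\le C\tau m$. The second truncation multiplies the $Y$ mode by a contraction. Hence both flattenings of $T'$ have norm at most $C_1$.

**The contraction.** By the choice of $r$, we have $\sum_{i\ne j}|\langle z_i,z_j\rangle|\le1/2$. So $(z_j)_{j\in\mathcal M}$ has a dual basis $(z_j^*)$ in its span, whose Gram matrix has norm at most $2$. It follows that

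$$\sum_{j\in\mathcal M}|(T'-T)(z_j^*)|^2\le C\tau m.$$

Fix an index $j$ whose term is at most $C\tau$. Then $T'(z_j^*)=(\psi_j\theta_j)\otimes\theta_j+O(\sqrt\tau)$.

For $d_1\times d_2$ matrices $B_k$ and independent standard Gaussians $\xi_k$, Tropp (2015, Theorem 4.1.1) gives

$$\mathbb E\Big\|\sum_k\xi_kB_k\Big\|_{\rm op}\le\sqrt{2V\log(d_1+d_2)},\qquad V=\max\Big\{\Big\|\sum_kB_kB_k^\top\Big\|_{\rm op},\Big\|\sum_kB_k^\top B_k\Big\|_{\rm op}\Big\}.$$

For the slices of $T'$ we have $V\le C_1^2$.

Write $\xi=\zeta z_j^*/|z_j^*|+\xi'$, with $\zeta$ a standard Gaussian independent of $\xi'$. By Jensen's and Markov's inequalities, $\|T'(\xi')\|_{\rm op}\le C\sqrt{\log(nd)}$ with probability at least $1/2$. Independently, $\zeta\ge\sqrt{\log(nd)/\tau}$ with probability at least $c(nd)^{-1/\tau}$. When both events occur,

$$\frac{|z_j^*|}{\zeta}\,T'(\xi)=(\psi_j\theta_j)\otimes\theta_j+O(\sqrt\tau)\quad\text{in operator norm}.$$

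The rank-one term has norm at least $c$. Therefore, up to signs, $v$ is within $C\sqrt\tau$ of $\theta_j$, and $U$ is within $C\sqrt\tau$ of $\psi_j\theta_j/(\hat{\mathbb E}\psi_j^2)^{1/2}$.

**The fit.** Let $\omega_j=\psi_j^2/\hat{\mathbb E}\psi_j^2$. By (8), we can choose $C_2$ so that $\omega_j\le C_2/\tau$. Then $\hat{\mathbb E}|\omega-\omega_j|\le C\sqrt\tau$.

Since $|v-\theta_j|\le\rho/4$ and $\mathbb Et_j^2\le2\Lambda^2$, the function $t^*=t_j/\langle\theta_j,v\rangle$ belongs to $\mathcal D_v$. Splitting according to whether $|t_j|\le\tau^{-1/4}$, we get

$$\hat{\mathbb E}[\omega|t_j|]\le\hat{\mathbb E}[\omega_j|t_j|]+\tau^{-1/4}\,\hat{\mathbb E}|\omega-\omega_j|+\frac{C_2}{\tau}\,\tau^{5/4}\,\hat{\mathbb E}t_j^6\le C\tau^{1/4}.$$

By optimality, $\hat{\mathbb E}[\omega|t^{(0)}|]\le C\tau^{1/4}$. Since $1-K(z)\le\min\{1,|z|\}$ and $s_0=\tau^{1/8}$,

$$\hat{\mathbb E}\big[\omega_j\big(1-K(t^{(0)}/s_0)\big)\big]\le C\sqrt\tau+C\tau^{1/8}\le\tfrac12.$$

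Section A.3 now gives $\mathbb E[\psi_j^2K(t^{(0)}/s_0)]\ge c$.

Finally, $|t^{(0)}(x)-t^{(0)}(\bar x)|\le2|t_j(x)|$. By (8), replacing $x$ by $\bar x$ inside $K$ changes this expectation by $O(\tau/s_0)$. Identity (7) then yields $\mu_j(K(t^{(0)}/s_0))\ge c_0$ for small $\tau$. ∎

### A.5 Refinement and certification

Fix a unit vector $v$, and write $S=S_v$, $\alpha=\langle v,Av\rangle$ and $K_s=K(t/s)$. If $\partial_vt=1$, then $I_s(t)=\mathbb E\partial_v^2K_s$. Applying (2) to $\partial_vK_s$ and to $K_sS$ gives the exact identity

$$I_s(t)=\mathbb E[K_s(S^2-\alpha)]-\sum_ia_i\langle\theta_i,v\rangle^2\mu_i(K_s). \tag{10}$$

Lemma 1(c) gives $\mathbb EK_s\le Cs$. By Cauchy–Schwarz and Lemma 1(a), the first term of (10) is $O(\sqrt s)$. Set $c_1=c_0/(8\Lambda)$.

**Lemma 5.** *Let $\tau$ be sufficiently small, and let $v,t^{(0)},j$ satisfy the conclusion of Lemma 4. Then Step 4 with $\varsigma=-\operatorname{sign}a_j$ returns a function $t$ that passes the test of Step 5 and satisfies $\mu_j(K(t/s_*))\ge c$.*

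*Proof.* Let $\mu=|a_j|\langle\theta_j,v\rangle^2\mu_j$ and $Q_s(t)=\mu(K_s)$. By (10), $\varsigma I_s=Q_s+\varsigma B_s$ on $\mathcal D_v$, where

$$B_s(t)=\mathbb E[K_s(S^2-\alpha)]-\sum_{i\ne j}a_i\langle\theta_i,v\rangle^2\mu_i(K_s).$$

For $t\in\mathcal D_v$ let $u=t-t^*$, where $t^*=t_j/\langle\theta_j,v\rangle\in\mathcal D_v$. We claim that

$$|B_s(t)|+|DB_s(t)[u]|\le Cs^{1/4}. \tag{11}$$

**Proof of (11).** By separation, $\gamma_i(t)\ge\Lambda^{-1/2}-5\rho/4\ge\rho$ for $i\ne j$. Lemma 1(c) gives $\mu_i(K_s)\le Cs$ for these $i$. With (5), this bounds $B_s(t)$.

For the derivative, we use four facts about $u$:

$$\partial_vu=0,\qquad|\nabla u|\le1,\qquad\|u\|^2+\max_i\mu_i(u^2)\le C,\qquad u=t\ \text{ on }H_j.$$

The third follows from Section A.3 and Lemma 1(b).

The derivative of $K(t/s)$ as $t$ moves in the direction $u$ is $s^{-1}K'(t/s)u=\partial_v(K_su)$. Applying (2) to $K_su(S^2-\alpha)$ gives

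$$\mathbb E[\partial_v(K_su)(S^2-\alpha)]=\mathbb E[K_su(S^3-3\alpha S)]-2\sum_ia_i\langle\theta_i,v\rangle^2\mu_i(K_suS).$$

Here $[S^2]_i=2a_i\langle\theta_i,v\rangle S$, by the convention $\sigma'(0)=1/2$. Hölder's inequality with exponents $(4,2,4)$ and Lemma 1(a) bound the expectation on the right, and each $\mu_i(K_suS)$ with $i\ne j$, by $Cs^{1/4}$. On $H_j$ we have $|K_su|=|t|K(t/s)\le s$, so the term $i=j$ is $O(s)$.

For the remaining terms of $DB_s$, fix $i\ne j$ and a unit vector $e\perp\theta_i$ with $\partial_et=\gamma_i(t)$. By (6) and the same Hölder bound,

$$\mu_i\big(s^{-1}K'(t/s)u\big)=\frac{\mu_i(u\,\partial_eK_s)}{\gamma_i(t)}=\frac{\mu_i\big(K_s(uS_e-\partial_eu)\big)}{\gamma_i(t)}=O(s^{1/4}).$$

Summing over $i$ with (5) proves (11).

**Passing from one scale to the next.** Let $t^-$ and $t^+$ be the input and output at scale $s$. The ascent does not decrease $\varsigma\hat I_s$. By (11) and Section A.3,

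$$Q_s(t^+)\ge Q_s(t^-)-Cs^{1/4}.$$

Put $z=t^+/s$. Since $t^*=0$ on $H_j$ and $-zK'(z)=z^2K(z)$, condition (4) with $t'=t^*$, together with (11), gives

$$\mu(z^2K(z))=DQ_s(t^+)[t^*-t^+]\le Cs^{1/4}.$$

The inequality $K(z)-K(2z)\le\frac32z^2K(z)$ now yields

$$Q_{s/2}(t^+)\ge Q_s(t^+)-Cs^{1/4}.$$

Initially $Q_{s_0}(t^{(0)})\ge c_0/(2\Lambda)=4c_1$. The losses over all scales sum to at most $Cs_0^{1/4}=C\tau^{1/32}$, which is below $c_1$ for small $\tau$. The final $t$ therefore satisfies $Q_{s_*}(t)\ge3c_1$. By (11) and Section A.3, it also satisfies $\varsigma\hat I_{s_*}(t)\ge c_1$. ∎

The next lemma shows that unsuccessful trials do no harm.

**Lemma 6.** *Let $v$ be any unit vector, and let $t\in\mathcal D_v$ pass the test of Step 5. Then $\mu_i(K(t/s_*))\ge c$ for some $i$. For any $i$ satisfying such a bound, the coefficients of $\hat t$ are within $\mathrm{poly}(d)s_*$ of those of $\pm t_i$, and $|\hat a-a_i|\le\mathrm{poly}(d)s_*^{1/8}$.*

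*Proof.* Since $t$ passes the test, the sum in (10) has absolute value at least $c_1/2$. By (5), some $i$ has $\mu_i(K(t/s_*))\ge c_1/(2\Lambda^2)$.

For such an $i$, Lemma 1(c) gives $\gamma_i(t)\le Cs_*$. Thus $t=\beta t_i+u$, where $\beta=\langle\nabla t,\theta_i\rangle$ and $|\nabla u|\le Cs_*$. By Lemma 1(a,b), $\mu_i(1)\le C$ and $\mu_i(|x|^2)\le\mathrm{poly}(d)$. Hence some $x\in H_i$ satisfies both $|x|\le\mathrm{poly}(d)$ and $K(t(x)/s_*)\ge c$. At this point $|u(x)|=|t(x)|\le Cs_*$, so all coefficients of $u$ are at most $\mathrm{poly}(d)s_*$. Dividing by $|\nabla t|\in[1,2]$ proves the claim on $\hat t$.

For the weight, apply (10) with $v=\theta_i$ and $t=t_i$. Together with Lemma 1(c,d), it gives

$$I_h(t_i)=-a_i\mu_i(1)+O(\sqrt h),\qquad h^{-1}\mathbb EK(t_i/h)=\sqrt{2\pi}\,\mu_i(1)+O(\sqrt h).$$

Both left sides are even in $t_i$. Replacing $\pm t_i$ by $\hat t$, and $\mathbb E$ by $\hat{\mathbb E}$, changes them by at most $\mathrm{poly}(d)s_*/h^3$. The bound on $\hat a$ follows from $h=s_*^{1/4}$ and $\mu_i(1)\ge c$. ∎

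### A.6 Proof of Theorem 1

Fix $\tau$ small enough for Lemmas 4 and 5, and take $\ell$ from Lemma 3. Then choose $s_*$, $\delta$ and $n$, in this order.

**Recovery of the neurons.** By Lemma 6 and separation, the stored list is always accurate, and Step 5 discards an accepted neuron exactly when it is a duplicate. Errors do not accumulate over rounds, because the estimates in Steps 4 and 5 do not use the stored parameters.

If a neuron is missing, Lemmas 4–6 show that each trial finds a missing neuron with probability at least $c(nd)^{-1/\tau}$. With $C(nd)^{1/\tau}\log(d/\varepsilon)$ trials, a round fails to make progress with probability at most $\varepsilon/(2\Lambda d)$. Since $J\le\Lambda d$, all neurons are found with probability at least $1-\varepsilon$, counting the event of Section A.3.

**The quadratic part and the KL bound.** Once $\mathcal M=\emptyset$, equation (9) and Lemma 2 show that the coefficients of $\hat P$ are within $\mathrm{poly}(d)s_*^{1/32}$ of those of $Ax+\eta$. The resulting energy $\tilde f$ satisfies

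$$|\tilde f-f|\le\varepsilon'(1+|x|^2)$$

for a known $\varepsilon'=\mathrm{poly}(d)s_*^{1/32}$. We output $\hat f=\tilde f+\varepsilon'|x|^2$. Then $-\varepsilon'\le\hat f-f\le\varepsilon'(1+2|x|^2)$. So $e^{-\hat f}$ is integrable, and

$$D_{\rm KL}(\nu\,\|\,\nu_{\hat f})=\mathbb E[\hat f-f]+\log\mathbb Ee^{f-\hat f}\le2\varepsilon'(1+\mathbb E|x|^2).$$

An inverse-polynomial choice of $s_*$ makes this bound, and all parameter errors, at most $\varepsilon$.

**Running time.** Steps 1–3 consist of a linear system, singular value decompositions and a convex program, all of polynomial size. In Step 4, the range and Hessian norm of $\hat I_s$ and the diameter of $\mathcal D_v$ are at most $\mathrm{poly}(d/s_*)$. While (4) fails, a Frank–Wolfe step therefore gains at least $1/\mathrm{poly}(d/s_*)$. Each of the $O(\log(1/s_*))$ scales thus takes polynomially many steps. ∎

### A.7 Proof of Corollary 2

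(i) The row sums of the Gram matrix give $\sum_j\theta_j\theta_j^\top\preceq\lambda I$, so only the tail bounds need proof.

Suppose $z\in\mathbb R^k$ has density proportional to $e^{-|z|^2/2-g(z)}$, with $g$ an $L$-Lipschitz function. For a standard Gaussian $G$,

$$\mathbb Ee^{|z|}\le\frac{\mathbb Ee^{(L+1)|G|}}{\mathbb Ee^{-L|G|}}\le e^{C(L^2+k)}.$$

By Jensen's inequality, $\mathbb Ee^{|z|/N}\le2$ for $N=C'(L^2+k)$, where $C$ and $C'$ are absolute constants.

Apply this first to $\langle\theta_j,x\rangle$, conditionally on the component of $x$ orthogonal to $\theta_j$, with $k=1$ and $L=\lambda+\lambda^2$. Apply it next to $x$ itself, with $k=d$ and $L=d^\lambda+\lambda^2d$. Since $|b_j|\le\lambda$, Assumption 1 follows for some $\Lambda(\lambda)$.

(ii) Borell's lemma states that a log-concave random vector $y$ satisfies $\mathbb E\exp(|y|/(C\,\mathbb E|y|))\le2$ for an absolute constant $C$. Apply it to $t_j$ and to $x$. ∎

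### A.8 Proof of Proposition 3

Take a cubic graph with $N$ vertices, and use one coordinate for each vertex and each edge. Set

$$\theta_j=\tfrac12\Big(e_j+\sum_{\text{edges }l\ni j}\pm e_l\Big),$$

with opposite signs at the two ends of each edge. These are unit vectors. Their inner product is $-1/4$ for adjacent vertices and $0$ otherwise. The energy

$$f(x)=\tfrac12|x|^2-\beta\sum_j|\langle\theta_j,x\rangle|$$

has the form (1) with $a_j=-2\beta$ and $\eta=\beta\sum_j\theta_j$. For each integer $\beta\ge1$, it satisfies Assumption 2 with some $\lambda(\beta)$.

For $h\in\{\pm1\}^N$ let $m_h=\sum_jh_j\theta_j$. Then $|m_h|^2=N/4+\mathrm{cut}(h)$. Moreover $f(x)\le|x|^2/2-\beta\langle m_h,x\rangle$ everywhere, with equality where the activation pattern is $h$. Let $\mathrm{OPT}$ be the size of a maximum cut. Gaussian integration gives

$$\nu(\text{pattern}=h)\le\exp\big(-\tfrac{\beta^2}2(\mathrm{OPT}-\mathrm{cut}(h))\big).$$

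The pattern therefore cuts at least $\mathrm{OPT}-4N/\beta^2$ edges, except with probability $2^Ne^{-2N}$.

Since $\mathrm{OPT}\ge3N/4$, a sampler with total variation error $1/2$ would find, with constant probability, a cut within a factor $1-16/(3\beta^2)$ of the optimum. Approximating MAX-CUT on cubic graphs within some fixed factor below one is NP-hard (Alimonti and Kann, 2000). For a large constant $\beta$, such a sampler thus implies $\mathrm{NP}=\mathrm{RP}$. ∎
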